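# Discovery of Bases of Association Rules without Listing the Closed Sets: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The representative rules and the closure-aware basis $\mathcal B^*$ are normally extracted from the frequent closed sets, which may be exponentially more numerous. We determine when a basis can instead be mined at a cost governed by the sizes of bases. Consider $m$ transactions over $n$ items, support threshold $\tau$ and confidence threshold $\gamma$. Let $L$ bound the size of the basis when $\tau$ is lowered by at most a fixed positive fraction and the confidence threshold ranges over a fixed interval $[\gamma_0,\gamma_1]\ni\gamma$. If
$$\gamma_0\le \frac{\gamma\gamma_1}{1-\gamma+\gamma\gamma_1},$$
we compute either basis exactly from the data in deterministic time $n^{O(1+\log(1/\tau))}m^{O(1)}L^3$. For every other interval, no algorithm runs in time $g(L)(nm)^{O(1)}$, for any function $g$ and even at constant support, unless P = NP. The logarithm in the exponent is optimal under the Exponential Time Hypothesis.

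## 1 Introduction

An association rule $X\to Y$ states that transactions containing $X$ usually contain $Y$. Too many rules pass the customary support and confidence thresholds, so one reports a basis from which the others follow. The representative rules (Kryszkiewicz, 1998; Aggarwal and Yu, 2001) and the basis $\mathcal B^*$ have minimum size for their respective notions of redundancy (Balcázar, 2010).

A small basis need not be cheap to obtain. The generator of Kryszkiewicz (2001), and the complete generators with which Balcázar et al. (2010) replaced it, start from all frequent closed sets. These can be listed in polynomial time per set (Uno et al., 2004), but a little noise can create exponentially many of them while the basis stays small. Dualization methods (Gunopulos et al., 2003) avoid the closed sets but pay for the minimal infrequent sets, which can be just as numerous. We ask whether the work can be bounded by the number of irredundant rules.

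Earlier evidence is negative. Maximal frequent sets cannot be listed in output-polynomial time unless P = NP (Boros et al., 2002), and neither can the canonical basis of exact implications (Babin, 2026). Finding a confident rule with a prescribed item in its consequent is NP-hard (Bessiere et al., 2020). Even hypergraph dualization is not output-polynomial under the Exponential Time Hypothesis, ETH (Kobayashi et al., 2026).

Thresholds, however, are rarely meant to be exact. It is natural to call a basis small if it stays small in a *window* of thresholds around the chosen ones. We give an exact algorithm whose cost depends only on the dimensions of the data, the support threshold and the largest basis in the window. We also identify precisely the windows for which this is possible. At confidence $0.9$, for example, the interval $[0.89,0.9]$ suffices and the interval $[0.891,0.9]$ does not. We know of no earlier bound of this kind for either basis.

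For the intractable windows of positive width below $\gamma$, the only obstacle is knowing when to stop. We show that a randomized algorithm still finds the whole basis efficiently if it is given a bound on the size of the nearby bases.

Several ingredients have precedents:

- Enumeration by traversing a graph of solutions is standard (Schwikowski and Speckenmeyer, 2002).
- The distinction between large and small losses of support underlies free sets (Boulicaut et al., 2003) and strongly closed sets (Boley et al., 2009).
- Describing a set by its few large steps resembles the method of Kleitman and Winston (1982).
- Our sampling argument is a form of Occam's razor (Blumer et al., 1987).

Section 2 fixes notation and states the main theorem. Section 3 shows how to search a band of supports without visiting what lies outside it. Section 4 gives the algorithms, Section 5 the lower bounds, and Section 6 some closing remarks.

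## 2 Preliminaries

A dataset is a multiset of $m$ transactions, each a subset of a set $\mathcal U$ of $n\ge2$ items. Juxtaposition denotes union and $\subset$ proper inclusion. We write $A+x$ and $A-x$ for insertion and deletion of an item.

The *support* $s(A)$ is the fraction of transactions containing $A$, and $A$ is *frequent* if $s(A)\ge\tau$. The *closure* $\overline A$ is the intersection of those transactions, or $\mathcal U$ if there are none. A set is *closed* if it equals its closure. Transactions and intersections of closed sets are closed, and a proper superset of a closed set has smaller support. A *minimal generator* is a set all of whose proper subsets have larger support.

Counting the transactions that fail to contain $Y$ gives
$$A\subseteq B\quad\Longrightarrow\quad s(B)-s(BY)\le s(A)-s(AY).\tag{1}$$
In particular, the *loss* $d(x\mid A)=s(A)-s(A+x)$ can only decrease as $A$ grows. It follows that subsets of minimal generators are minimal generators.

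### 2.1 Rules, Bases and Windows

For $X\subset Y$, we write $(X,Y)$ for the rule $X\to Y\setminus X$ and call $Y$ its *itemset*. Empty antecedents are allowed. The rule has confidence $s(Y)/s(X)$, and it is *valid* at $(\tau,\gamma)$ if $s(Y)\ge\max(\tau,\gamma s(X))$. A rule $(X',Y')$ *covers* $(X,Y)$ if $X'\subseteq X$ and $Y\subseteq Y'$.

The set $RR_{\tau,\gamma}$ of *representative rules* consists of the valid rules covered by no other valid rule. The basis $\mathcal B^*_{\tau,\gamma}$ is defined in the same way among the rules with both $X$ and $Y$ closed.

Membership in either basis can be tested in polynomial time. It suffices to try adding one item to $Y$, and to try shrinking $X$. For $RR$ one deletes an item of $X$; for $\mathcal B^*$ one intersects $X$ with a transaction.

Fix one of the two kinds of basis and rational constants
$$0<\varepsilon<1,\qquad 0<\gamma_0\le\gamma\le\gamma_1<1.$$
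Asymptotic notation hides dependence on these constants. The support threshold $\tau$ is part of the input, and we may assume $\tau\ge1/m$. Put $\tau_0=(1-\varepsilon)\tau$. The *window* is $[\tau_0,\tau]\times[\gamma_0,\gamma_1]$, and $L$ is one plus the largest size of the basis at a point of the window. Finally, put
$$\lambda=1+\log(1/\tau),\qquad \varphi=\frac{\gamma\gamma_1}{1-\gamma+\gamma\gamma_1}.$$
Note that $\gamma^2<\varphi<\gamma$.

**Theorem 1.** *The following statements hold for both kinds of basis.*

1. *If $\gamma_0\le\varphi$, the basis at $(\tau,\gamma)$ can be computed from the dataset in deterministic time $n^{O(\lambda)}m^{O(1)}L^3$, without knowing $L$.*
2. *If $\gamma_0>\varphi$, then for every fixed $\tau\in(0,\gamma^3]$ and every function $g$, it cannot be computed in time $g(L)(nm)^{O(1)}$ unless P = NP.*

The first bound is polynomial for fixed support. With no support constraint at all, it is quasi-polynomial in the size of the data and still cubic in $L$.

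**Example 1.** Take items $x_1,y_1,\dots,x_k,y_k$, the $k$ transactions $\mathcal U\setminus\{x_i,y_i\}$, and $c=O(k)$ copies of $\mathcal U$, where $c/(c+k)\ge\gamma_1$. At $\tau=(c+1)/(c+k)$ there are $2^k-1$ frequent closed sets and $2^k$ minimal infrequent sets. Every basis in the window has at most $k$ rules.

### 2.2 Families Bounded by the Bases

Put $M=m^3L$. For a frequent closed set $A$, let
$$u(A)=\max(\tau_0,\gamma_0s(A)),\qquad v(A)=\max(\tau,\gamma s(A)).$$
We use three families:

- $\mathrm{Up}(A)$ consists of the closed sets $Y\supset A$ with $u(A)\le s(Y)\le v(A)$.
- $\mathrm{Max}(A)$ consists of the maximal sets $Y\supseteq A$ with $s(Y)\ge v(A)$. These are closed.
- $\mathrm{Down}(Y)$, for closed $Y$ with $s(Y)\ge\tau_0$, consists of the frequent closed sets $C\subset Y$ with $\gamma_0\le s(Y)/s(C)\le\gamma$.

Every rule $(X,Y)$ of either basis at $(\tau,\gamma)$ satisfies $Y\in\mathrm{Max}(\overline X)$.

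**Proposition 1.**

1. *There are fewer than $M$ rules $(X,Y)$ with $X,Y$ closed, $s(Y)\ge\tau_0$ and confidence in $[\gamma_0,\gamma_1]$. If the chosen basis is $RR$, the same holds with $X$ a minimal generator instead of a closed set.*
2. *Over all frequent closed $A$, the families $\mathrm{Up}(A)$ and $\mathrm{Max}(A)\setminus\{A\}$ contain fewer than $M$ distinct sets.*

*Proof.* There are at most $m$ positive supports and $m^2$ positive confidences, so at most $m^3$ different bases. Hence the bases in the window contain fewer than $M$ rules altogether.

This also holds for the bases $\mathcal B^*$ when $L$ refers to $RR$, because $|\mathcal B^*|\le|RR|$. Indeed, let $(C,Y)\in\mathcal B^*$ and let $G$ be a minimal generator with closure $C$. If a valid rule $(X',Y')$ covers $(G,Y)$, then $(\overline{X'},\overline{Y'})$ is valid and covers $(C,Y)$, so it equals $(C,Y)$. This forces $X'=G$ and $Y'=Y$. Thus $(G,Y)\in RR$.

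Consider a rule as in part 1, with confidence $c$. Every competing rule that covers it has smaller confidence, so it belongs to the corresponding basis at $(\tau_0,c)$. This proves part 1.

For $Y\in\mathrm{Up}(A)$, put $\tau'=\min(\tau,s(Y))$ and $\gamma'=\min(\gamma,s(Y)/s(A))$. This point lies in the window, and $\max(\tau',\gamma's(A))=s(Y)$. For $Y\in\mathrm{Max}(A)\setminus\{A\}$, put $(\tau',\gamma')=(\tau,\gamma)$. In both cases $(A,Y)$ is valid at $(\tau',\gamma')$, and no valid rule covering it has a larger itemset. So $Y$ is the itemset of a rule in $\mathcal B^*_{\tau',\gamma'}$. ∎

## 3 Searching a Band of Supports

Fix itemsets $Z\subseteq V$ and numbers $0<u<v$. Write $[Z,V]$ for the family of sets between $Z$ and $V$, and put
$$\Delta=(v-u)/3,\qquad q=\lfloor s(Z)/\Delta\rfloor.$$
In our applications $q$ is bounded by a constant. We need the following observation:
$$Z\subseteq S,\quad R\cap S=\emptyset,\quad |R|>q\quad\Longrightarrow\quad d(x\mid SR-x)\le\Delta\ \text{ for some }x\in R.\tag{2}$$
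It holds because these $|R|$ losses count disjoint sets of transactions, all containing $Z$.

Define a tree of sets, called *cores*, with root $Z$. Let $S\subset V$ be a core. If some $x\in V\setminus S$ has $d(x\mid S)\le\Delta$, the only child of $S$ is $S+x$, for the first such $x$ in a fixed order. Otherwise $S$ *branches*, and its children are all the sets $S+x$ with $x\in V\setminus S$.

Each branching step loses more than $\Delta$ of support, so a path has at most $q$ such steps. Hence there are at most $(n+1)n^q$ cores. A *seed* is a pair $(S,R)$ with $S$ a core, $R\subseteq V\setminus S$ and $|R|\le q$. There are $n^{O(q+1)}$ seeds.

### 3.1 Closed Sets in a Band

**Proposition 2.** *Let $Z$ and $V$ be closed, and let $\mathcal F$ be the family of closed sets in $[Z,V]$ with support in $[u,v]$. In time $n^{O(q+1)}m^{O(1)}(1+|\mathcal F|)$ one can list:*

- *the family $\mathcal F$;*
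- *the maximal sets in $[Z,V]$ with support at least $v$;*
- *the minimal closed sets in $[Z,V]$ with support at most $u$.*

*Proof.* The *neighbors* of a closed set $C$ are the sets $\overline{C+x}$ for $x\in V$, and the sets $C\cap T$ for transactions $T\supseteq Z$. Start from those sets $\overline{SR}$ that come from seeds and lie in $\mathcal F$. Search through neighbors, never leaving $\mathcal F$.

Two comparable members of $\mathcal F$ are reachable from each other. One goes up by adding items of the larger, and down by intersecting with transactions that contain the smaller.

To see that a given $C\in\mathcal F$ is reached, start with $(S,R)=(Z,C\setminus Z)$. While $|R|>q$, apply the first applicable step:

- (a) If $s(SR)\le u+\Delta$, delete from $R$ an item given by (2).
- (b) If $S+x$ is a child of $S$ for some $x\in R$, move $x$ from $R$ to $S$.
- (c) Otherwise $S$ does not branch. Replace it by its child $S+x$, where $x\notin R$ and $d(x\mid S)\le\Delta$.

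Step (a) raises $s(SR)$ by at most $\Delta$, and step (b) leaves it unchanged. Step (c) lowers it by at most $\Delta$, by (1), and applies only when $s(SR)>u+\Delta$. So $\overline{SR}$ remains in $\mathcal F$, and its consecutive values are comparable. Each step decreases $|R|+|V\setminus S|$, so the process ends at a seed. Hence the search reaches $C$.

Next, let $Y\in[Z,V]$ be maximal with $s(Y)\ge v$. Suppose first that $d(x\mid Y)>\Delta$ for all $x\in V\setminus Y$. By (1), every core properly contained in $Y$ has a child contained in $Y$, so $Y$ is a core. Otherwise take $x\in V\setminus Y$ with $d(x\mid Y)\le\Delta$, and a minimal closed set $C$ with $Y\subset C\subseteq\overline{Y+x}$. Then $C\in\mathcal F$, and $Y=C\cap T$ for any transaction $T$ containing $Y$ but not $C$.

Finally, let $C\in[Z,V]$ be minimal closed with $s(C)\le u$. Take a minimal $R$ with $\overline{ZR}=C$. If $|R|\le q$, then $(Z,R)$ is a seed. Otherwise (2) gives $x\in R$ such that $\overline{ZR-x}$ has support in $(u,u+\Delta]$, and $C$ is a neighbor of this set.

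Thus every required set is the closure of a seed or a neighbor of a member of $\mathcal F$. Maximality and minimality are checked by inspecting neighbors. ∎

### 3.2 Minimal Generators in a Band

The next result lets us find antecedents of representative rules without a general dualization procedure.

**Proposition 3.** *Let $N$ be the number of minimal generators contained in $V$ with support in $(u,v]$. The minimal sets in $[Z,V]$ with support at most $u$ can be listed in time $n^{O(q+1)}m^{O(1)}(1+N)$.*

*Proof.* A *state* is a pair $(S,R)$ with $S$ a core, $R\subseteq V\setminus S$, $u<s(SR)\le v$, and $d(x\mid SR-x)>0$ for all $x\in R$. By (1), the last condition survives deletions from $R$.

For a state $(S,R)$, take a minimal $G\subseteq SR$ with $s(G)=s(SR)$. It is a minimal generator, and it must contain $R$, so $R=G\setminus S$. Therefore each core occurs in at most $N$ states.

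Call two states adjacent if each of their two components differs in at most one item. Search this graph from the states that are seeds.

We claim that every state with $s(SR)\le u+2\Delta$ is reached. Follow steps (a)–(c) above, keeping the support in $(u,u+2\Delta]$. Steps (a) and (b) lead to adjacent states. Step (c) needs a change, since the new item $x$ may make items of $R$ superfluous. Choose a minimal $R'\subseteq R$ with $s(SR'+x)=s(SR+x)$. Then
$$s(SR')\le s(SR'+x)+\Delta\le s(SR)+\Delta\le v.$$
So deleting the items of $R\setminus R'$ one at a time passes only through states. Now move to $(S+x,R')$. Its support is $s(SR+x)\in(u,u+2\Delta]$, and it is a state by the minimality of $R'$. As before, the process ends at a seed, which proves the claim.

Let $X\in[Z,V]$ be minimal with $s(X)\le u$, and put $R=X\setminus Z$. If $|R|\le q$, then $(Z,R)$ is a seed. Otherwise (2) gives $x\in R$ with $u<s(X-x)\le u+\Delta$. By the minimality of $X$ and (1), the pair $(Z,R-x)$ is a state, so it is reached. It therefore suffices to test the seeds and the one-item extensions of the states reached. ∎

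### 3.3 Anchors

For the rest of this section and in Section 4, assume $\gamma_0<\gamma$. Fix a rational $\theta\in(0,1)$ with
$$\theta\ge1-\varepsilon,\qquad\theta^2\ge\gamma_0/\gamma,$$
and put $\delta=(1-\theta)\gamma^4$.

An item $x$ is *light* for $A$ if $d(x\mid A)\le\delta s(A)$, and *heavy* otherwise. Let $A^\delta\supseteq A$ be the set of items light for $A$. Call $A$ *open* if $\gamma_1s(A)\ge\tau$ and $s(A^\delta)\le\gamma_1s(A)$. An item $x\notin A$ is *admissible* for $A$ if $A+x$ is frequent and either $A$ is open or $x$ is heavy for $A$.

The *closed anchors* are the sets obtained from $\overline\emptyset$ by repeated steps $A\mapsto\overline{A+x}$ with $x$ admissible. The *generator anchors* are the sets obtained from $\emptyset$ by repeated steps $A\mapsto A+x$ with $x$ admissible and $A+x$ a minimal generator. Generator anchors are used only when the chosen basis is $RR$.

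**Proposition 4.** *There are at most $n^{O(\lambda)}M$ anchors of each kind, and they can be listed in polynomial time per anchor. Every frequent closed set $X$ has a closed anchor $Z$ such that*
$$Z\subseteq X\subseteq Z^\delta,\qquad s(X)>\gamma_1s(Z),\qquad Z=X\text{ or }Z\text{ is not open}.\tag{3}$$
*Every frequent minimal generator $X$ has a generator anchor $Z$ satisfying (3).*

*Proof.* Let $A$ be an open anchor. Add items of $A^\delta$ to it until the support first becomes at most $\gamma_1s(A)$, and let $Y$ be the closure of the result. By (1),
$$s(Y)\ge(\gamma_1-\delta)s(A)\ge\theta\gamma_1s(A)\ge\max(\tau_0,\gamma_0s(A)).$$
So $(A,Y)$ is one of the rules counted in Proposition 1(1), and fewer than $M$ anchors of each kind are open.

Every anchor is obtained from the root or an open anchor by at most one arbitrary step followed by heavy steps. A heavy step multiplies the support by less than $1-\delta$, so there are at most $\ln(1/\tau)/\delta$ of them. This gives the bound, and a graph search lists the anchors.

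Given $X$, take a maximal anchor $Z\subseteq X$ of the appropriate kind. No item of $X\setminus Z$ is admissible for $Z$. Thus $X\subseteq Z^\delta$, and $Z$ is not open unless $Z=X$. If $Z$ is not open, then either $\gamma_1s(Z)<\tau\le s(X)$ or $\gamma_1s(Z)<s(Z^\delta)\le s(X)$. If $Z=X$, the inequality in (3) is trivial. ∎

We call a set $Z$ satisfying (3) an *anchor of* $X$.

**Proposition 5.** *The families $\mathrm{Up}(A)$ and $\mathrm{Max}(A)$ can be computed in time $(nm)^{O(1)}M$. The family $\mathrm{Down}(Y)$ can be computed in time $n^{O(\lambda)}m^{O(1)}M^2$.*

*Proof.* For the first two, apply Proposition 2 to $[A,\mathcal U]$ with the band $[u(A),v(A)]$. Since $u(A)\le\theta v(A)$, its width is at least $(1-\theta)\gamma s(A)$, so $q=O(1)$. By Proposition 1(2), the band holds at most $M$ closed sets.

For $\mathrm{Down}(Y)$, use $u=s(Y)/\gamma$ and $v=s(Y)/\gamma_0$. Every member has a closed anchor $Z\subseteq Y$ with $s(Z)\le v/\gamma$. Apply Proposition 2 to $[Z,Y]$ for every such anchor, and keep the frequent sets of the band. Here $q\le3/(\gamma-\gamma_0)$, and each band holds fewer than $M$ closed sets by Proposition 1(1). ∎

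## 4 Finding the Itemsets That Yield Basis Rules

### 4.1 A Small Family Containing All of Them

Let $\mathcal C$ be the least family with the following two properties.

- **(C1)** For every closed anchor $Z$, it includes $\mathrm{Up}(Z)$ and $\mathrm{Max}(Z)$. If $W=\overline{Z^\delta}$ is frequent, it also contains $W$ and includes $\mathrm{Up}(W)$.
- **(C2)** If $Y\in\mathcal C$, $C\in\mathrm{Down}(Y)$ and $T$ is a transaction, then it includes $\mathrm{Up}(C\cap T)$.

All members of $\mathcal C$ are closed and have support at least $\tau_0$. By Propositions 1 and 4, $|\mathcal C|\le n^{O(\lambda)}M$.

The next proposition is where $\varphi$ arises. The antecedent of a valid rule can be shrunk to its anchor $Z$, or enlarged to $Z^\delta$. We show that at least one of these moves keeps the confidence at or above $\varphi$, and that the search can retrace that move.

**Proposition 6.** *If $\gamma_0=\varphi$, then $\mathrm{Max}(X)\subseteq\mathcal C$ for every frequent closed set $X$.*

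*Proof.* Let $Y\in\mathrm{Max}(X)$, let $Z$ be an anchor of $X$, and put $z=s(Z)$.

Suppose first that $s(Y)\ge\varphi z$. If $s(Y)\le\gamma z$, then $Y\in\mathrm{Up}(Z)$. Otherwise $s(Y)\ge v(Z)\ge v(X)$, so $Y\in\mathrm{Max}(Z)$. In both cases $Y\in\mathcal C$.

From now on assume $s(Y)<\varphi z$. Then $Z\ne X$, so $Z$ is not open. Also $\gamma_1z>s(Y)\ge\tau$. Hence $W=\overline{Z^\delta}$ satisfies $s(W)>\gamma_1z>\tau$.

*Two chains.* Add to $Z$ the items of $X$ and then the remaining items of $Z^\delta$, one at a time, taking closures. Remove repetitions and refine the result to a chain of closed sets
$$Z=X_0\subset X_1\subset\dots\subset X_p=W$$
with no closed set strictly between consecutive terms. Say $X=X_k$. By (1), each step loses at most $\delta z$ of support. All these supports exceed $\gamma z$, so
$$s(X_j)\ge\theta s(X_{j-1})\qquad(1\le j\le p).\tag{4}$$

For $k\le i\le p$, put $Y_i=\overline{X_iY}$, so that $Y_k=Y$. By (1) and $s(Y)\ge\gamma s(X)$,
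$$s(X_i)-s(Y_i)\le s(X)-s(Y)\le\frac{1-\gamma}{\gamma}\,s(Y)<\frac{(1-\gamma)\varphi}{\gamma\gamma_1}\,s(X_i)=(1-\varphi)s(X_i).$$
The last equality follows from the definition of $\varphi$. Therefore
$$s(Y_i)\ge\varphi s(X_i).\tag{5}$$

If $Y_p$ is frequent, take an anchor $Z'$ of $Y_p$ and put $W'=\overline{(Z')^\delta}$. Continue the second chain beyond $p$ by adding the items of $(Z')^\delta$ one at a time and taking closures. Put $X_i=W$ for $i>p$. Stop at the first index $e\ge k$ for which one of the following holds:

- (i) $Y_e$ is infrequent;
- (ii) $e\ge p$ and $s(Y_e)\le\gamma s(W)$;
- (iii) $e\ge p$ and $Y_e=W'$.

By (1), a step of this chain loses at most $\delta z$ up to index $p$. Afterwards it loses at most $\delta s(Z')\le\delta z/\gamma$. Both bounds are at most $(1-\theta)\gamma^3z$.

Inequality (5) also holds for $p<i<e$, since (ii) fails there. So $s(Y_i)>\varphi\gamma_1z>\gamma^3z$ for $k\le i<e$, and
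$$s(Y_i)\ge\theta s(Y_{i-1})\qquad(k<i\le e).\tag{6}$$
If $e>p$, this gives $s(Y_e)\ge\theta\gamma s(W)\ge\varphi s(W)$. Thus (5) holds for all $k\le i\le e$. By (6), all these $Y_i$ have support at least $\theta\tau\ge\tau_0$.

*The last set belongs to $\mathcal C$.* In case (i) we have $e>k$, and $Y_{e-1}$ is frequent. Let $Z''$ be an anchor of $Y_{e-1}$. Then $s(Y_{e-1})\ge v(Z'')$ by (3). So (6) gives $u(Z'')\le s(Y_e)<\tau$, and $Y_e\in\mathrm{Up}(Z'')$.

If (i) fails, then $Y_e$ is frequent. In case (ii) it belongs to $\mathrm{Up}(W)$ by (5). In case (iii) it is $W'$. In every case (C1) gives $Y_e\in\mathcal C$.

*Walking back.* Suppose that $Y_i\in\mathcal C$, where $k<i\le e$. Let $j$ be least with $s(Y_i)\ge\varphi s(X_j)$. By (5), $j\le\min(i,p)$. Since $s(Y_i)\le s(Y)<\varphi z$, we have $j\ge1$. The minimality of $j$ and (4) give
$$\varphi\le\frac{s(Y_i)}{s(X_j)}<\frac\varphi\theta\le\gamma.$$
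Hence $X_j\in\mathrm{Down}(Y_i)$.

Put $j'=\min(j,i-1)$. Then $X_{j'}=X_j\cap T$ for some transaction $T$. If $j'=j$, take any $T\supseteq X_j$. If $j'=j-1$, take $T$ containing $X_{j-1}$ but not $X_j$.

We have $X_{j'}\subseteq Y_{i-1}$ and
$$\varphi\le\frac{s(Y_{i-1})}{s(X_{j'})}\le\frac{s(Y_i)}{\theta s(X_j)}<\frac{\varphi}{\theta^2}\le\gamma.$$
The first inequality follows from the choice of $j$ when $j'=j$, and from (5) when $j'=i-1$. The second follows from (6). As $Y_{i-1}$ is frequent, it belongs to $\mathrm{Up}(X_j\cap T)$, and so to $\mathcal C$ by (C2).

By induction, $Y=Y_k\in\mathcal C$. ∎

### 4.2 An Algorithm for Both Bases

**Algorithm 1** (Basis generator)

1. Compute the closed anchors and, for $RR$, the generator anchors.
2. Initialize $\mathcal C$ by (C1).
3. While $\mathcal C$ has an unprocessed member $Y$, apply (C2) to it.
4. For each frequent $Y\in\mathcal C$, put $u=s(Y)/\gamma$ and $v=s(Y)/\gamma_0$, and list candidate antecedents $X$:
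   - For $\mathcal B^*$, take each closed anchor $Z\subseteq Y$ with $s(Z)\le u/\gamma$. List the minimal closed sets in $[Z,Y]$ with support at most $u$, by Proposition 2.
   - For $RR$, take each generator anchor $Z\subseteq Y$ with $s(Z)\le u/\gamma$. List the minimal sets in $[Z,Y]$ with support at most $u$, by Proposition 3.
5. Output, without repetition, the pairs $(X,Y)$ that pass the membership test for the basis.

*Proof of Theorem 1(1).* Shrinking the window cannot increase $L$, so we may take $\gamma_0=\varphi$.

Step 5 outputs only basis rules. Conversely, let $(X,Y)$ be a basis rule. Then $Y\in\mathrm{Max}(\overline X)\subseteq\mathcal C$ by Proposition 6. The set $X$ is minimal with $s(X)\le u$, among closed sets for $\mathcal B^*$ and among all sets for $RR$. In the latter case it is a minimal generator. It is frequent, so it has an anchor $Z$ of the appropriate kind, and $s(Z)<s(X)/\gamma_1\le u/\gamma$. Hence Step 4 lists $X$.

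There are at most $n^{O(\lambda)}M$ anchors and members of $\mathcal C$. By Proposition 1(1), Step 3 meets fewer than $M$ pairs $(C,Y)$ altogether. So Steps 1–3 take time $n^{O(\lambda)}m^{O(1)}M^3$, by Proposition 5.

Step 4 makes at most $n^{O(\lambda)}M^2$ calls. Each has $q=O(1)$, and its parameter $|\mathcal F|$ or $N$ is less than $M$ by Proposition 1(1). Substituting $M=m^3L$ gives the bound. ∎

### 4.3 An Algorithm for Narrower Windows

**Theorem 2.** *Let $\gamma_0<\gamma$ be arbitrary. Given an integer $K\ge L$, a randomized algorithm runs in time $(nmK)^{O(\lambda)}$, outputs only rules of the basis at $(\tau,\gamma)$, and outputs all of them with probability at least $1/2$.*

*Proof.* Steps 4 and 5 of Algorithm 1 do not use the assumption $\gamma_0=\varphi$. It therefore suffices to collect a family of closed sets containing the itemsets of all basis rules.

First collect $\mathrm{Max}(Z)$ for every closed anchor $Z$. Let $r$ be least with $nm^3K\theta^r\le1/2$. In one *round*, sample $r$ transactions uniformly and independently, and let $Y'$ be their intersection. If $s(Y')\ge\tau_0$, collect $Y'$, and collect $\mathrm{Max}(C)$ for every $C\in\mathrm{Down}(Y')$.

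Fix a basis rule, with itemset $Y$, and let $X$ be the closure of its antecedent. Thus $Y\in\mathrm{Max}(X)$. With probability at least $\tau^r$, all the sampled transactions contain $Y$. Condition on this event.

Each closed $C\supseteq Y$ with $s(C)\ge u(X)$ is $Y$ or a member of $\mathrm{Up}(X)$, so there are at most $M$ such sets. If $s(Y')<u(X)$, take a maximal such $C$ inside $Y'$. Then $Y'$ contains a set $C+x$ with $s(C+x)<u(X)\le\theta s(Y)$. There are at most $nM$ sets of this form, and each lies in all the samples with conditional probability at most $\theta^r$. So, with probability at least $\tau^r/2$, a round has $Y\subseteq Y'$ and $s(Y')\ge u(X)$.

After such a round, $Y$ has been collected:

- If $Y'=Y$, this is immediate.
- If $s(Y')\le\gamma s(X)$, then $X\in\mathrm{Down}(Y')$, so $\mathrm{Max}(X)$ is collected.
- Otherwise $\gamma s(X)<s(Y')<v(X)$, which forces $v(X)=\tau$. Then $Y$ is a maximal frequent set, and by (3) it belongs to $\mathrm{Max}(Z)$ for an anchor $Z$ of $Y$.

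The basis has fewer than $K$ rules, so $\lceil2\tau^{-r}\ln(2K)\rceil=(nmK)^{O(\lambda)}$ rounds suffice. Proposition 5 bounds the cost of each round. ∎

## 5 Matching Lower Bounds

We describe datasets as distributions over transactions. Repeating transactions turns the rational probabilities into multiplicities.

### 5.1 The Confidence Interval

We use the hardness of agnostic learning of conjunctions (Feldman et al., 2009), in the form that follows from its strengthening to halfspaces (Feldman et al., 2012). For every constant $\eta>0$, given a list of examples in $\{0,1\}^d$ labeled positive or negative, it is NP-hard to distinguish these cases:

- **Yes:** some conjunction of literals agrees with at least a fraction $1-\eta$ of the labels.
- **No:** no conjunction and no constant function agrees with more than a fraction $1/2+\eta$.

*Proof of Theorem 1(2).* Write $\omega(x)=x/(1-x)$, and observe that $\omega(\varphi)=\gamma_1\omega(\gamma)$. Choose a rational $\beta$ with $\varphi<\beta<\gamma_0$. Then choose $\xi\in(0,1)$ so small that
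$$\omega(\beta)\,\frac{1-\xi}{\gamma_1+\xi}>\omega(\gamma),\qquad \omega(\beta)\Bigl(1+\frac{\xi}{\gamma_1}\Bigr)<\omega(\gamma_0).\tag{7}$$

Take an instance with $\eta=\xi/4$. We may assume that its fraction of positive examples is within $\eta$ of $1/2$, since otherwise it is not a No instance.

Let $W$ be the set of all $2d$ literals. For $X\subseteq W$, let $p_+(X)$ and $p_-(X)$ be the fractions of the positive and of the negative examples that satisfy every literal in $X$. In the Yes case, some $X$ has $p_+(X)\ge1-\xi$ and $p_-(X)\le\xi$. The agreement of any $X$ is at least $\frac12(1+p_+(X)-p_-(X))-\eta$. So in the No case every $X$ has $p_+(X)\le p_-(X)+\xi$.

The items are the literals and one further item $f$. Generate a transaction as follows.

1. Choose a sign, positive with probability $\beta$. Include $f$ exactly when the sign is positive.
2. Independently, with probability $\gamma_1$, include all of $W$. Otherwise include the true literals of a uniformly chosen example of the chosen sign.

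This gives a dataset of polynomial size. For $X\subseteq W$, the confidence $c(X)$ of $X\to f$ is less than 1 and satisfies
$$\omega(c(X))=\omega(\beta)\,\frac{\gamma_1+(1-\gamma_1)p_+(X)}{\gamma_1+(1-\gamma_1)p_-(X)}.$$
Every itemset has support at least $\beta\gamma_1>\gamma^3\ge\tau$.

In the Yes case, (7) gives $c(X)>\gamma$ for some $X$. Since $f\notin\overline X$, the rule $(\overline X,\overline{X+f})$ is valid and has $f$ in its consequent. So does any basis rule covering it.

In the No case, (7) gives $c(X)<\gamma_0$ for all $X$. Hence no rule with $f$ in its consequent is valid anywhere in the window. Every other rule is covered by $\emptyset\to W$ or by $f\to W$, and both have confidence $\gamma_1$. Thus each basis in the window has at most two rules, and $L\le3$.

Run the supposed algorithm for the polynomial time it is allowed when $L\le3$. Answer No exactly when it stops and reports no rule with $f$ in its consequent. This distinguishes the two cases in polynomial time. ∎

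### 5.2 The Support Threshold

Both the slack in support and the exponent $\lambda$ are needed.

**Proposition 7.** *Theorem 1(1) fails for $\varepsilon=0$, whatever the confidence interval, unless P = NP.*

*Proof.* It is NP-complete to decide whether a dataset has a maximal frequent set outside a given family of such sets (Boros et al., 2002). Add $O(m)$ copies of $\mathcal U$, raising the required number of transactions by the same amount, until $\tau\ge\gamma_1$. The maximal frequent sets do not change.

Every rule with a frequent itemset now has confidence at least $\gamma_1$. Apart from the trivial case where $\overline\emptyset$ is the only maximal frequent set, every basis in the window has exactly one rule for each maximal frequent set. Since $\lambda=O(1)$, we could list these sets in output-polynomial time. Running that algorithm with a time limit determined by the given family would decide the NP-complete problem. ∎

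For the exponent we assume ETH (Impagliazzo and Paturi, 2001), which implies that 3-SAT on $\nu$ variables cannot be solved in time $2^{o(\nu)}$. We also use almost independent sample spaces (Naor and Naor, 1993; Alon et al., 1992). There is a multiset of $N$-bit strings, of size polynomial in $2^\kappa$, $\log N$ and $1/\xi$, in which every pattern on at most $\kappa$ positions has probability within $\xi$ of uniform. It can be constructed in time polynomial in $N$ and its size.

**Theorem 3.** *Under ETH, for any fixed $\varepsilon,\gamma_0,\gamma,\gamma_1$ and any function $g$, neither basis can be computed in time $g(L)(nm)^{o(\lambda)}$.*

*Proof.* Split the $\nu$ variables of a 3-CNF into $k=\lceil\sqrt\nu\rceil$ blocks of size at most $k$. Create an item for each assignment to a block, giving $2^{O(k)}$ items. Let $J$ be the set of blocks and clauses. An item *meets* its own block and the clauses it satisfies. For a set $X$ of these items, let $h(X)$ count the elements of $J$ met by no item of $X$. The formula is satisfiable exactly when $h(X)=0$ for some $X$ with $|X|\le k$.

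Fix a power of two $p$ with $4p<\min(\gamma_0,1-\varepsilon)$, and put
$$t=\lceil1/\gamma_0\rceil,\qquad\Lambda=1+t|J|,\qquad\tau=\frac{\gamma p^k}{2\Lambda}.$$
Let $\ell$ be least with $2p^\ell<\tau_0$. Then $k<\ell=O(k)$. Using $\log_2(1/p)$ bits per item, the sample spaces above give a random set $Q$ of items, with $2^{O(k)}$ equally likely outcomes, such that
$$\tfrac12p^{|X|}\le\pi(X):=\Pr[X\subseteq Q]\le2p^{|X|}\qquad(|X|\le\ell).$$

Add an item $f$. To generate a transaction, draw $Q$ and independently choose one of the following:

- $Q+f$, with probability $\gamma/\Lambda$;
- $Q$, with probability $(1-\gamma)/\Lambda$;
- for each $j\in J$, the set $Q$ without the items meeting $j$, with probability $t/\Lambda$.

Thus $n,m\le2^{O(k)}$ and $\lambda=\Theta(k)$. For $f\notin X$,
$$s(X)=\pi(X)\,\frac{1+t\,h(X)}{\Lambda},\qquad s(X+f)=\pi(X)\,\frac\gamma\Lambda.$$

If the formula is satisfiable, some rule $X\to f$ has support at least $\tau$ and confidence exactly $\gamma<1$. Both bases are then nonempty.

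Suppose that it is unsatisfiable, and consider a rule of support at least $\tau_0$. It involves fewer than $\ell$ items other than $f$. If its consequent contains such an item, its confidence is at most $4p<\gamma_0$. Otherwise it has the form $X\to f$. If $h(X)\ge1$, its confidence is less than $1/t\le\gamma_0$. If $h(X)=0$, then $|X|>k$, so its support is at most $2p^{k+1}\gamma/\Lambda=4p\tau<\tau_0$, a contradiction. Hence all bases in the window are empty, and $L=1$.

Run the supposed algorithm for the time it is allowed when $L=1$. It stops with an empty basis exactly when the formula is unsatisfiable. This decides 3-SAT in time $2^{o(k^2)}=2^{o(\nu)}$. ∎

## 6 Conclusions

The representative rules and $\mathcal B^*$ can be mined exactly without listing the frequent closed sets. Assuming P ≠ NP, a running time polynomial in the data and in the nearby bases is attainable at every fixed support if and only if
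$$\frac{\gamma_0}{1-\gamma_0}\le\gamma_1\,\frac{\gamma}{1-\gamma}.$$
Some slack in support is necessary, and under ETH the exponent has the optimal order of growth as the support decreases.

The parameter $L$ can be much larger than the basis actually output. Theorem 1(2), with $\gamma_0=\gamma=\gamma_1$, shows that it cannot be replaced by the output size.

These are complexity results, and we report no experiments. The constants in the exponents are large, and they grow as $\varepsilon$ approaches $0$ or $\gamma$ approaches $0$ or $1$. Their optimal values remain open, as does the question of how many anchors occur in real datasets.
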